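# Triangles, Diamonds and Minimal Excitation and Measurement Patterns for Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Excitation and Measurement Pattern (EMP) that identifies a dynamic network with $n$ nodes has cardinality at least $n$. We study when this bound is attained by a Directed Acyclic Graph (DAG) of known topology. Suppose that no two paths of length at most two have the same end nodes, that is, the DAG has no triangle and no diamond. We construct in polynomial time an EMP of cardinality $n$ that gives generic local identifiability. The same EMP gives generic global identifiability among strictly proper networks when the modules have a delay of one sample. In both settings, a DAG and all its subgraphs attain the bound if and only if these two motifs are absent. For global identifiability without a delay assumption, we prove the same equivalence for DAGs with no parallel paths of lengths two and three. Finally, a triangle-free DAG with at most $k$ paths of length two between any two nodes is generically globally identifiable from an EMP of cardinality at most $(2-\frac1{k+4})n$, and no constant below $2-\frac1k$ is possible.

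## I. Introduction

This paper concerns the number of actuators and sensors needed to identify a dynamic network. In the framework of [1], signals are the nodes of a directed graph, and its edges carry unknown transfer functions, called modules. When every node is excited, generic identifiability is characterized by vertex-disjoint paths [2]. When every node is measured, excitations can be allocated by covering the graph with pseudotrees [3].

Partial excitation together with partial measurement was first studied in [4], where it was shown that each node must be excited or measured. A choice of excited and measured nodes is called an Excitation and Measurement Pattern (EMP) [5]. Its cardinality, the total number of excitations and measurements, must therefore be at least the number $n$ of nodes. This bound is attained by trees [4] and by loops with more than three nodes [6].

Directed Acyclic Graphs (DAGs) were considered by Mapurunga, Gevers and Bazanella [7]. They showed that certain nodes, called dources, must be excited, and that others, called dinks, must be measured. They also gave a recursive procedure that produces a valid EMP, without a guarantee of minimality. Cheng, Shi, Lestas and Van den Hof [8] obtained sufficient conditions for DAGs and an allocation method based on coverings by trees and anti-trees. For suitable nonlinear modules, cardinality $n$ suffices in any DAG [9], but this is false for linear modules. Which DAGs can then be identified with one excitation or measurement per node, and what makes the others more expensive?

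Our starting point is that a dource or a dink can only occur inside a *triangle*, that is, an edge in parallel with a path of length two. A second obstruction is the *diamond*, made of two parallel paths of length two. Longer parallel paths also make many EMPs invalid, and a DAG may contain exponentially many of them. We show that their effects can all be avoided simultaneously, in the following sense.

1. Every DAG without triangles and diamonds has an EMP of cardinality $n$ that gives generic local identifiability. If the modules have a delay of one sample, it also gives generic global identifiability among strictly proper networks. In both settings, no larger class of DAGs that is closed under taking subgraphs has this property.
2. If the DAG also has no parallel paths of lengths two and three, then cardinality $n$ suffices for generic identifiability exactly as defined in [2], [7]. Whether this extra hypothesis can be removed for that definition is left open.
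3. When the two motifs are present, we bound their cost. In particular, for triangle-free DAGs with at most $k$ paths of length two between any two nodes, the worst-case cardinality per node lies between $2-\frac1k$ and $2-\frac1{k+4}$, for the definition of [2], [7].

None of these results restricts the degrees or the depth of the graph. The local notion is due to Legat and Hendrickx [10], and it is in general weaker than the global one [11].

Section II gives the definitions. Section III proves the graph decomposition on which the first result rests, and Section IV gives necessary conditions. EMPs of cardinality $n$ are constructed in Section V. Section VI treats DAGs that contain triangles or diamonds, and Section VII concludes.

## II. Definitions, Notations and Concepts

We consider the network

$$w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t).$$

Its graph $\mathcal G$ is a known DAG with node set $\mathcal W=\{1,\dots,n\}$ and no isolated node. The nodes are labeled so that every edge $j\to i$ has $j<i$. A matrix is *consistent* with $\mathcal G$ if its entry $(i,j)$ is zero whenever $j\to i$ is not an edge. The network matrix $G(z)$ is consistent, rational, proper and stable. We use the following notations.

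- $\mathcal B$ and $\mathcal C$ are the sets of excited and measured nodes, selected by the binary matrices $B$ and $C$. The pair $(\mathcal B,\mathcal C)$ is an EMP, of cardinality $|\mathcal B|+|\mathcal C|$.
- $\mathcal N_j^-$ and $\mathcal N_j^+$ are the sets of in-neighbors and out-neighbors of $j$. Their sizes are $d_j^-$ and $d_j^+$.
- A node is a *source* if $d_j^-=0$, a *sink* if $d_j^+=0$, and *internal* otherwise.
- A *subgraph* is obtained by deleting edges and then discarding isolated nodes.

Two directed paths are *parallel* if they have the same first node, the same last node, and no other common node.

**Definition II.1.** A pair of parallel paths is a *triangle* if their lengths are 1 and 2, a *diamond* if their lengths are 2 and 2, and a *pentagon* if their lengths are 2 and 3. The two common nodes are its *end nodes*, and the others are its *middle nodes*.

These motifs need not be induced subgraphs. Other orientations of cycles of length four or five are not called diamonds or pentagons.

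The data determine the matrix

$$M=CTB,\qquad T=(I-G)^{-1}.$$

As in [2], a *parametrization* assigns to each edge a module $G_{ij}=\kappa_{ij}z^{-p_{ij}}N_{ij}(z)/D_{ij}(z)$. Here the delay $p_{ij}\ge0$ is fixed, and $N_{ij},D_{ij}$ are monic polynomials of the same fixed degree. The gains $\kappa_{ij}$ and the remaining coefficients are independent real parameters.

**Definition II.2.** An EMP is

1. *valid* [2], [7] if, for every parametrization and almost all parameters, $G$ is the only consistent network matrix that produces $M$;
2. *valid under unit delay* if, for every parametrization with all $p_{ij}=1$ and almost all parameters, $G$ is the only strictly proper consistent network matrix that produces $M$;
3. *locally valid* [10] if the map $G\mapsto C(I-G)^{-1}B$, defined on consistent complex matrices, is injective near almost every point.

In item 2 the orders of the modules are arbitrary and need not be known.

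Two identities will be used. If $\tilde G$ is a second consistent matrix, then $T-\tilde T=T(G-\tilde G)\tilde T$, so that

$$M-\tilde M=CT(G-\tilde G)\tilde TB. \tag{1}$$

Next, let $e_j$ be the $j$-th unit vector and put $a_j=CTe_j$. For excited $j$, this is a column of $M$. From $T=I+TG$ we obtain

$$a_j=Ce_j+\sum_{i\in\mathcal N_j^+}a_i\,G_{ij}. \tag{2}$$

We say that a set $\mathcal Q$ of nodes has *distinct exits* if there is an injective map $\zeta:\mathcal Q\to\mathcal C$ such that $\zeta(v)=v$ when $v$ is measured, and $\zeta(v)\in\mathcal N_v^+$ otherwise. The next lemma is a special case of the disjoint path criterion of [2].

**Lemma II.1.** *If $\mathcal Q$ has distinct exits, then for every parametrization and almost all parameters the vectors $a_v$, $v\in\mathcal Q$, are linearly independent over $\mathbb R(z)$.*

**Proof.** Put $G_{\zeta(v)v}=1$ for $v\in\mathcal Q\setminus\mathcal C$, and set all other modules to zero. Then $a_v=Ce_{\zeta(v)}$ for all $v\in\mathcal Q$. Hence some maximal minor of these columns is a nonzero polynomial in the modules. Now fix all parameters except the gains, and fix $z\neq0$ at which no $N_{ij}$ or $D_{ij}$ vanishes. The minor becomes a nonzero polynomial in the gains, and so it vanishes only on a set of measure zero. ∎

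## III. DAGs without Triangles and Diamonds and Their Properties

In this section we partition the graph into small pieces, each of which will receive one excitation.

**Definition III.1.** A *star* $(x;\mathcal L)$ consists of a *root* $x$ and a set of *leaves* $\mathcal L\subseteq\mathcal N_x^+$. The set $\mathcal L$ may be empty only if $x$ is a source of $\mathcal G$. A *star partition* of a set of nodes is a partition of that set into stars. A star $\mathcal K$ *covers* another star $\mathcal K'$ if every node of $\mathcal K'$ has an in-neighbor in $\mathcal K$. A star partition is *clean* if none of its stars covers another.

Covering is the analogue for stars of the dink condition of [7], in which a single node points to another node and to all its out-neighbors.

**Lemma III.1.** *If $\mathcal G$ has no triangle and no diamond, then every node has at most one in-neighbor in any given star.*

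**Proof.** If the root and a leaf both point to a node, there is a triangle. If two leaves do, there is a diamond. ∎

Let $\rho(\mathcal K)\in\{1,\dots,n\}$ be the root of the star $\mathcal K$, and let $|\mathcal K|$ be its number of nodes. To a star partition $\Pi$ we associate the integers

$$\Phi(\Pi)=\sum_{\mathcal K\in\Pi}\max(|\mathcal K|-2,\,0)\,\rho(\mathcal K),\qquad \Psi(\Pi)=\sum_{\mathcal K\in\Pi}\rho(\mathcal K).$$

Thus, in $\Phi$, each leaf of a star beyond the first costs the label of the root. The next lemma uses the alternating path idea of matching theory [12].

**Lemma III.2.** *Let $\mathcal U$ be a set of nodes that contains $1,\dots,v-1$ but not $v$, and let $\Pi$ be a star partition of $\mathcal U$. Then $\mathcal U\cup\{v\}$ has a star partition $\Pi'$ with $\Phi(\Pi')\le\Phi(\Pi)+v-1$.*

**Proof.** We use induction on $v$. If $v$ is a source, add the star $(v;\emptyset)$. Otherwise choose an in-neighbor $p<v$.

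If $p$ is a root, add $v$ to its leaves. This increases $\Phi$ by at most $p$.

If $p$ is a leaf with root $q$, detach $p$ from $q$ and form the star $(p;\{v\})$. This does not increase $\Phi$. If $q$ has another leaf, we are done. If not, remove $q$ and insert it again by the induction hypothesis. This increases $\Phi$ by at most $q-1<v-1$. ∎

The following theorem is the main structural result of the paper.

**Theorem III.1.** *Every DAG without triangles and diamonds has a clean star partition, and one can be found in polynomial time.*

**Proof.** Inserting $1,\dots,n$ in turn by Lemma III.2 gives a star partition of $\mathcal W$. We show that any star partition that is not clean can be modified so that $(\Phi,\Psi)$ decreases lexicographically.

Suppose that $\mathcal K=(x;\mathcal L)$ covers $\mathcal K'=(y;\mathcal L')$. Then $y$ is not a source, so $\mathcal L'\ne\emptyset$. Let $u$ be the in-neighbor of $y$ in $\mathcal K$.

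We first show that $u\neq x$. Any $c\in\mathcal L'$ has an in-neighbor in $\mathcal K$, and is therefore reached from $x$ by a path of length one or two that avoids $y$. If $u=x$, this path and $x\to y\to c$ form a triangle or a diamond. Hence $u\in\mathcal L$ and $x<u<y$. Moreover, $u$ points to no $c\in\mathcal L'$, since this would form a triangle with $u\to y\to c$.

*Case 1: $x$ points to every node of $\mathcal L'$.* Replace the two stars by

$$(u;\{y\})\quad\text{and}\quad\big(x;(\mathcal L\setminus\{u\})\cup\mathcal L'\big).$$

Then $\Phi$ changes by $(|\mathcal L'|-1)(x-y)\le0$, and $\Psi$ changes by $u-y<0$.

Otherwise, some $c\in\mathcal L'$ has an in-neighbor $v\in\mathcal L$. We have seen that $v\ne u$, so $|\mathcal L|\ge2$. Two cases remain.

*Case 2: $|\mathcal L'|\ge2$.* Detach $v$ and $c$ from their stars and form $(v;\{c\})$. Both $x$ and $y$ keep a leaf, and $\Phi$ decreases by $x+y$.

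*Case 3: $\mathcal L'=\{c\}$.* Detach $u$ and $v$ from $x$, and replace $\mathcal K'$ by the two stars $(u;\{y\})$ and $(v;\{c\})$. If $x$ keeps a leaf, then $\Phi$ decreases by $2x$. If not, remove $x$. This leaves a star partition of $\mathcal W\setminus\{x\}$ for which $\Phi$ has decreased by $x$. Inserting $x$ by Lemma III.2 adds at most $x-1$, so $\Phi$ still decreases.

Both $\Phi$ and $\Psi$ are integers between $0$ and $n^2$. A clean partition is therefore reached after at most $(n^2+1)^2$ modifications, each of which takes polynomial time. ∎

We illustrate the construction with the 7-node DAG whose edges are

$$1\to2,\quad 2\to3,\quad 2\to4,\quad 3\to5,\quad 4\to6,\quad 5\to6,\quad 3\to7,\quad 6\to7. \tag{3}$$

It has a pentagon, but no triangle and no diamond. In the star partition

$$(1;\emptyset),\quad(2;\{4\}),\quad(3;\{5\}),\quad(6;\{7\}), \tag{4}$$

the third star covers the fourth. Case 1 produces the clean partition

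$$(1;\emptyset),\quad(2;\{4\}),\quad(3;\{7\}),\quad(5;\{6\}). \tag{5}$$

## IV. Necessary Conditions for the Identification of a DAG

Call a node *thin* if it has exactly one in-neighbor and one out-neighbor. For valid EMPs, item 1 below is due to [4], and item 2 is a special case of the dource and dink conditions of [7]. We give a direct proof that covers all three notions of Definition II.2.

**Lemma IV.1.** *Let an EMP be valid, valid under unit delay, or locally valid. Then:*

1. *every node is excited or measured;*
2. *a thin middle node of a triangle is both excited and measured;*
3. *if both middle nodes of a diamond are thin, at least one of them is both excited and measured.*

**Proof.** We may assume that all modules are nonzero. If $v$ is neither excited nor measured, multiply its incoming modules by $1+\varepsilon$ and divide its outgoing modules by $1+\varepsilon$. This changes $G$ but not $M$.

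Now let $u$ be thin, with $s\to u\to t$, and suppose that $u$ is not both excited and measured. If $u$ is unmeasured, add $\lambda_u$ to $G_{us}$ and put $g_u=G_{tu}$. Otherwise $u$ is unexcited; add $\lambda_u$ to $G_{tu}$ and put $g_u=G_{us}$. In both cases the effect on $M$ is that of adding $\lambda_ug_u$ to the entry $(t,s)$ of $G$.

In a triangle, take $\lambda_u=\varepsilon g_u$ and subtract $\varepsilon g_u^2$ from the module $G_{ts}$. In a diamond whose middle nodes $u,v$ violate item 3, take $\lambda_u=\varepsilon g_v$ and $\lambda_v=-\varepsilon g_u$. In each case $M$ is unchanged.

All these perturbations are arbitrarily small, and they preserve stability, properness and strict properness. ∎

Excluding the two motifs does not make every EMP of cardinality $n$ valid. In the graph (3), excite the roots and measure the leaves of (4). This EMP satisfies the necessary conditions of [7], since there are no dources or dinks. Yet $G_{73}$ and $G_{65}$ enter $M$ only through $G_{73}+G_{76}G_{65}G_{53}$, so they cannot be separated.

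## V. Constructing an EMP of Cardinality $n$

We first show that the difficulty just observed disappears when the partition is clean.

**Theorem V.1.** *Let $\mathcal G$ be a DAG without triangles and diamonds. Excite the roots and measure the leaves of a clean star partition. This EMP has cardinality $n$, is locally valid, and is valid under unit delay.*

**Proof.** By (1), the derivative of $G\mapsto M$ is the linear map

$$J_G(\Delta)=CT\Delta TB,$$

defined on consistent matrices $\Delta$. This is the map used in the rank test of [10].

*Step 1: a point where the derivative is injective.* Let $F_{ij}=1$ if $i$ is a leaf of the star with root $j$, and $F_{ij}=0$ otherwise. Since $F^2=0$,

$$J_F(\Delta)=C(I+F)\Delta(I+F)B.$$

Suppose that $J_F(\Delta)=0$. Fix a star $\mathcal K$ with root $x$, and put $\delta=\Delta(I+F)e_x$. Then

$$\delta_i=\sum_{j\in\mathcal K}\Delta_{ij}. \tag{6}$$

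For every leaf $c$, with root $y$, the entry $(c,x)$ of $J_F(\Delta)$ gives $\delta_c+\delta_y=0$. Consequently, if $\delta$ vanishes at one node of a star, it vanishes on that whole star.

Every star has a node with no in-neighbor in $\mathcal K$. For $\mathcal K$ itself the root is such a node, and for the other stars one exists because the partition is clean. At such a node the sum (6) is zero. Hence $\delta=0$.

By Lemma III.1, each sum (6) involves at most one edge. Thus $\Delta$ vanishes on all edges that start in $\mathcal K$. As $\mathcal K$ was arbitrary, $\Delta=0$.

*Step 2: local validity.* By Step 1, some maximal minor $\mu(G)$ of $J_G$ is a polynomial in the modules with $\mu(F)\ne0$. The derivative is therefore injective almost everywhere. Near each such point, the map $G\mapsto M$ is injective.

*Step 3: validity under unit delay.* Let all $p_{ij}=1$. Let $\Gamma$ be the constant matrix with $\Gamma_{ij}=\kappa_{ij}$ on every edge from $\mathcal B$ to $\mathcal C$, and with zeros elsewhere. The matrix $F$ is of this form, so $\mu(\Gamma)\ne0$ for almost all parameters. Fix such parameters, and let $\tilde G$ be strictly proper and consistent, with $\tilde M=M$.

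Let $\Lambda$ be diagonal, with entries $1$ on $\mathcal B$ and $z$ on $\mathcal C$. Put

$$H=\Lambda G\Lambda^{-1},\qquad \tilde H=\Lambda\tilde G\Lambda^{-1}.$$

This multiplies the modules from $\mathcal B$ to $\mathcal C$ by $z$, divides those from $\mathcal C$ to $\mathcal B$ by $z$, and leaves the others unchanged. Hence $H$ and $\tilde H$ are proper, and $H(\infty)=\Gamma$. The matrix $\tilde\Gamma=\tilde H(\infty)$ is also supported on edges from $\mathcal B$ to $\mathcal C$. Furthermore,

$$C(I-H)^{-1}B=zM=C(I-\tilde H)^{-1}B. \tag{7}$$

Since $\Gamma^2=\tilde\Gamma^2=0$ and $CB=0$, letting $z\to\infty$ in (7) gives $C\Gamma B=C\tilde\Gamma B$. Therefore $\tilde\Gamma=\Gamma$.

By (1) and (7), the consistent matrix $H-\tilde H$ lies in the kernel of the $\mathbb R(z)$-linear map

$$\Delta\mapsto C(I-H)^{-1}\Delta(I-\tilde H)^{-1}B.$$

The coefficients of this map are proper, and its value at infinity is $J_\Gamma$. One of its maximal minors thus tends to $\mu(\Gamma)\ne0$, so the map is injective. We conclude that $\tilde H=H$ and $\tilde G=G$. ∎

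For the graph (3), the clean partition (5) gives $\mathcal B=\{1,2,3,5\}$ and $\mathcal C=\{4,6,7\}$. The modules are recovered from

$$G_{42}=T_{42},\quad G_{21}=\frac{T_{41}}{T_{42}},\quad G_{65}=T_{65},\quad G_{76}=\frac{T_{75}}{T_{65}},\quad G_{53}=\frac{T_{63}}{T_{65}},$$

$$G_{73}=T_{73}-G_{76}T_{63},\quad G_{32}=\frac{T_{72}-G_{76}T_{62}}{G_{73}},\quad G_{64}=\frac{T_{62}-T_{63}G_{32}}{G_{42}}.$$

When pentagons are also absent, a different construction makes the delay assumption unnecessary.

**One-pass procedure.** Visit the nodes in increasing order. Measure node $v$ if it is a sink, or if it is the largest out-neighbor of an excited node none of whose out-neighbors has been measured so far. Otherwise excite $v$.

**Theorem V.2.** *If the DAG has no triangle, no diamond and no pentagon, then the one-pass procedure yields a valid EMP of cardinality $n$.*

**Proof.** The procedure ensures two properties:

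- every excited node has a measured out-neighbor;
- every measured node that is not a sink is the only measured out-neighbor of some excited node.

Put $\zeta(v)=v$ for measured $v$, and let $\zeta(v)$ be a measured out-neighbor for excited $v$. The map $\zeta$ is injective on each $\mathcal N_j^+$, because a coincidence would give a triangle or a diamond starting at $j$.

Let $c$ be a measured node that is not a sink, and let $x$ be an excited node whose only measured out-neighbor is $c$. The sets $\mathcal N_x^+$ and $\mathcal N_c^+$ are disjoint, as there is no triangle. We claim that $\zeta$ is injective on their union $\mathcal Q_c$.

Suppose that $\zeta(v)=\zeta(u)=t$, with $v\in\mathcal N_x^+$ and $u\in\mathcal N_c^+$. Since $t\ge u>c=\zeta(c)$, we have $v\neq c$. Hence $v$ is unmeasured, and $x\to v\to t$ is a path. If $u=t$, it forms a diamond with $x\to c\to t$. If $u\neq t$, it forms a pentagon with $x\to c\to u\to t$. This proves the claim.

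By Lemma II.1, for almost all parameters the vectors $a_v$ are independent on each $\mathcal N_j^+$ and on each $\mathcal Q_c$, and all modules are nonzero. Fix such parameters, and let $\tilde G$ be any consistent network matrix with $\tilde M=M$.

We show that $\tilde a_v=a_v$ for every node. This holds for excited nodes because $\tilde M=M$, and for sinks by (2). We treat the remaining nodes $c$ in decreasing order. Applying (2) at $x$ and at $c$ gives

$$a_x=G_{cx}\,Ce_c+\sum_{u\in\mathcal N_c^+}G_{uc}G_{cx}\,a_u+\sum_{v\in\mathcal N_x^+\setminus\{c\}}G_{vx}\,a_v. \tag{8}$$

The $|\mathcal Q_c|$ vectors $Ce_c$, $a_u$, $a_v$ in (8) span the same space as $\{a_q:q\in\mathcal Q_c\}$, so they are independent. The same equation holds for $\tilde G$ with the same vectors, since $x$ and the nodes $v$ are excited and the nodes $u$ are larger than $c$. Comparing coefficients gives $\tilde G_{cx}=G_{cx}\ne0$, and then $\tilde G_{uc}=G_{uc}$ for all $u\in\mathcal N_c^+$. By (2), $\tilde a_c=a_c$.

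Finally, (2) now gives $\sum_{i\in\mathcal N_j^+}a_i(G_{ij}-\tilde G_{ij})=0$ for every $j$. Independence yields $\tilde G=G$. ∎

These constructions lead to the following characterization.

**Theorem V.3.** *For a DAG $\mathcal G$, the following are equivalent:*

1. *$\mathcal G$ has no triangle and no diamond;*
2. *every subgraph has a locally valid EMP whose cardinality equals its number of nodes;*
3. *every subgraph has an EMP, valid under unit delay, whose cardinality equals its number of nodes.*

*If $\mathcal G$ has no pentagon, they are also equivalent to:*

4. *every subgraph has a valid EMP whose cardinality equals its number of nodes.*

**Proof.** The absence of a motif is inherited by subgraphs. Hence item 1 implies items 2 and 3 by Theorems III.1 and V.1. In the absence of pentagons, it implies item 4 by Theorem V.2. Conversely, in a subgraph consisting of a single triangle or diamond, the middle nodes are thin. By Lemma IV.1, this subgraph violates items 2, 3 and 4. ∎

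**Comments**

- If the underlying undirected graph has no cycle of length three or four, Theorem V.1 applies. If it also has no cycle of length five, Theorem V.2 applies.
- A layered network, with edges only from one layer to the next, has no triangle and no pentagon. For such a network, item 4 holds exactly when there is no diamond.

## VI. Constructing an EMP When Triangles or Diamonds Are Present

For an arbitrary DAG, let $\tau$ be the smallest size of a set of nodes that contains a middle node of every triangle and of every diamond. For local validity and for validity under unit delay, $\tau$ determines up to a constant factor the largest extra cost incurred by a subgraph.

**Theorem VI.1.** *Let $\mathcal G$ be any DAG. Every subgraph with $n'$ nodes, including $\mathcal G$ itself, has an EMP of cardinality at most $n'+\tau$ that is locally valid and valid under unit delay. Some subgraph, with $n'$ nodes, requires cardinality at least $n'+\tau/10$ for each of the three notions of Definition II.2.*

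**Proof.** Since $\tau$ cannot increase in a subgraph, it suffices to prove the upper bound for $\mathcal G$. Let $\mathcal Y$ be a set attaining $\tau$; its nodes are internal. Split each $v\in\mathcal Y$ into a sink $v^-$, which receives its incoming edges, and a source $v^+$, which carries its outgoing edges. The resulting DAG has $n+\tau$ nodes, the same modules, and no triangle or diamond.

Theorem V.1 gives an EMP for this DAG in which each $v^+$ is excited and each $v^-$ is measured. Use the same EMP in $\mathcal G$, with the nodes of $\mathcal Y$ both excited and measured. The substitution

$$r_{v^+}=w_{v^+}=w_v,\qquad w_{v^-}=w_v-r_v\qquad(v\in\mathcal Y)$$

is a bijection between the solutions of the two networks. It acts on the inputs and outputs by an invertible map that does not depend on $G$. Thus $M$ determines the input-output matrix of the split network, and both kinds of validity carry over.

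For the lower bound, take a maximal family of triangles and diamonds whose sets of middle nodes are pairwise disjoint. If it has $p$ members, maximality gives $\tau\le2p$. Say that two members *clash* if an end node of one is a middle node of the other. Among any $q$ members there are at most $2q$ clashing pairs, so one of them clashes with at most four others. Repeatedly selecting such a member, and discarding those that clash with it, gives at least $p/5$ members with no clash.

In the union of the selected members, all their middle nodes are thin. By Lemma IV.1, at least $p/5\ge\tau/10$ nodes of this subgraph must be both excited and measured. ∎

The last result remains informative even when every internal node is a middle node of some diamond. It needs no assumption on delays or pentagons.

**Theorem VI.2.** *Let $\mathcal G$ be a DAG without triangles in which any two nodes are joined by at most $k\geq1$ paths of length two. A valid EMP of cardinality at most*

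$$\Big(2-\frac1{k+4}\Big)n$$

*can be found in polynomial time. The factor $2-\frac1{k+4}$ cannot be replaced by any number smaller than $2-\frac1k$.*

**Proof.** We first excite all nodes and select a set $\mathcal X$ of nodes to be left unmeasured. Initially $\mathcal X$ consists of the sources. Each internal node $x$ added to $\mathcal X$ receives an exit $\zeta(x)\in\mathcal N_x^+$.

Visit the internal nodes in order of nondecreasing in-degree, and skip any node that is already an exit. When $v$ is visited, say that an edge $v\to t$ is *blocked* by an internal node $x\in\mathcal X$ if either

- $t=x$, or
- $t=\zeta(x)$, and $v$ and $x$ have a common in-neighbor.

If some edge $v\to t$ is not blocked, add $v$ to $\mathcal X$ and put $\zeta(v)=t$. Otherwise *reject* $v$.

At the end, measure all nodes outside $\mathcal X$. All exits are measured, and two nodes of $\mathcal X$ with a common in-neighbor have different exits. Since there is no triangle, the exit of a node of $\mathcal X\cap\mathcal N_j^+$ lies outside $\mathcal N_j^+$. Every $\mathcal N_j^+$ therefore has distinct exits. All vectors $a_j$ are known, so (2) and Lemma II.1 show that this EMP, of cardinality $2n-|\mathcal X|$, is valid.

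A node $x$ blocks at most $d_x^-$ edges in the first way and at most $(k-1)d_x^-$ in the second. For each edge leaving a rejected node $v$, charge $1/d_v^-$ to a node $x$ that blocked it. The visiting order gives $d_x^-\le d_v^-$, so each $x$ is charged at most $k$. Hence

$$\sum_{v\text{ rejected}}\frac{d_v^+}{d_v^-}\le k|\mathcal X|. \tag{9}$$

Now run the same procedure on the reversed graph. Transposing $M$ exchanges excitations and measurements, as noted in [8]. We obtain a set $\mathcal Z$ containing the sinks, a valid EMP for $\mathcal G$ of cardinality $2n-|\mathcal Z|$, and the analogue of (9) with $d_v^+$ and $d_v^-$ exchanged.

Put $\sigma=|\mathcal X|+|\mathcal Z|$. A node that is not rejected in both runs belongs to $\mathcal X\cup\mathcal Z$ or is an exit in one of the runs. Thus at least $n-2\sigma$ nodes are rejected in both. Adding the two inequalities and using $d_v^+/d_v^-+d_v^-/d_v^+\ge2$, we find

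$$2(n-2\sigma)\le k\sigma.$$

It follows that $\max(|\mathcal X|,|\mathcal Z|)\ge\sigma/2\ge n/(k+4)$, which proves the upper bound.

For the lower bound, take $m$ sources and $m$ sinks, and join each source to each sink through $k$ thin nodes. Then $n=km^2+2m$. By Lemma IV.1, at least $k-1$ nodes in each group of $k$ must be both excited and measured. Every valid EMP thus has cardinality at least $n+(k-1)m^2$. The ratio of this number to $n$ tends to $2-1/k$ as $m\to\infty$. ∎

Triangles must be excluded in Theorem VI.2. In the last construction, take $k=1$ and add an edge from each source to each sink. All $m^2$ internal nodes must then be both excited and measured, and the ratio tends to $2$.

## VII. Conclusions

For local identifiability, and for global identifiability under unit delay, triangles and diamonds are the only subgraphs that can force a DAG to use more than one excitation or measurement per node. In their absence a minimal EMP can be built in polynomial time. For global identifiability with arbitrary modules, the same characterization holds among DAGs without pentagons. For triangle-free DAGs with at most $k$ parallel paths of length two, the guaranteed saving over $2n$ is asymptotically $n/k$ for large $k$.

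We have not settled whether a DAG that has pentagons, but no triangles or diamonds, always has an EMP of cardinality $n$ that is valid without a delay assumption.
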